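# Bayesian Neural Networks without the log n Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are used to select relevant variables in nonlinear systems, and the known uniform bounds on their posterior contraction charge a factor $\log n$ for each connection. Three obstacles stand in the way of removing this factor: (i) the model is singular, (ii) the covariate distribution is arbitrary, and (iii) the usual Gaussian slab itself incurs the factor. We overcome the first two with a domination inequality for analytic families and a dimension-free packing bound for polynomial images, and the third by replacing the slab. For tanh networks of fixed size with bounded weights, the resulting posterior contracts at the rate $n^{-1/2}$, uniformly over all true weights and all covariate distributions. For a growing number $s$ of connections at fixed depth, the estimation term $s\log n/n$ becomes $s\log\log n/n$. This order is minimax optimal over networks with two hidden layers. We also obtain consistent variable selection without assuming that the network is identifiable.

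**Keywords:** Analytic family; Local entropy; Nonlinear variable selection; Posterior contraction; Singular model.

## 1 Introduction

In biomarker studies a response often depends on a few measurements through an unknown nonlinear function. A sparse neural network can represent such a function, and its connections indicate which measurements matter. The statistical cost of the approach has two parts: finding the connections and estimating their weights.

Liang, Li and Zhou (2018), hereafter LLZ, bounded this cost for one-hidden-layer tanh networks with $K_n$ possible connections. They assume bounded covariates and true weights of bounded $\ell_1$-norm. Their Theorem 1 gives posterior contraction at a Hellinger rate $\epsilon_n$ satisfying, among other conditions,

$$\bar r_n\log(1/\epsilon_n^2)\prec n\epsilon_n^2,\qquad \bar r_n\log K_n\prec n\epsilon_n^2,\qquad \Delta(r_n)\prec\epsilon_n/\bar r_n. \tag{1}$$

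Here $a_n\prec b_n$ means $a_n/b_n\to0$, the integers $r_n\le\bar r_n$ are the nominal and maximal network sizes, and $\Delta(r)$ is the $\ell_1$-norm of the true weights outside the $r$ largest. The first two conditions force $n\epsilon_n^2\succ\bar r_n\log n$, however few connections are available to choose from.

In this paper we show that estimating the weights costs much less. With a different slab, the cost in $n\epsilon_n^2$ is independent of $n$ for networks of fixed size, and is at most of order $\log\log n$ per connection at any fixed depth. The theorem needs no further assumption on the truth or the covariates and retains the exponential probability bounds of LLZ. Lower bounds show that the iterated logarithm cannot be removed in general and that a fixed Gaussian slab cannot attain these rates.

Section 2 reviews earlier rates. Section 3 defines the model and states the results. Section 4 discusses their limitations. All proofs are in the Supplementary Material.

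## 2 Convergence Rates for Nonlinear Systems

Most analyses of neural networks discretize the weights, or bound the prior mass of a small box of weights. Either step costs a logarithm per parameter. This is the source of the factor $\log n$ in Barron (1994), and it persists in Polson and Ročková (2018), Steffen and Trabs (2022), Ohn and Lin (2024), Kong and Kim (2025) and Castillo and Egels (2025). Sun, Song and Liang (2022) extended LLZ to deep networks. Their bound charges the logarithm of the input dimension only to the relevant inputs, but contains the term $sL\log n/n$ for $s$ connections and depth $L$. Nguyen, Westerhout and Arbel (2026) discuss the corresponding logarithmic gap for ReLU priors and leave it open.

Singular learning theory (Watanabe, 2009) gives errors of order $1/n$ for analytic models. Its asymptotics fix the truth and the covariate distribution, so they do not cover truths that approach a singularity as $n$ grows. Uniform results require a bound on local entropy (Le Cam, 1973; Birgé, 2006). For finite mixtures, Gassiat and van Handel (2014) obtained such a bound at a fixed truth, and Doss et al. (2023) obtained a uniform one in the Gaussian case. Both arguments use the structure of the mixture. For polynomial images in $\mathbb R^N$, Zhang and Kileel (2023) proved a covering bound with a term $\log N$ per parameter, and asked whether the dependence on $N$ can be improved. In regression $N$ is the sample size, so their bound again yields $\log n$.

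We bound the local entropy of a tanh network uniformly over the centre, the scale and the covariate distribution. To our knowledge, this gives the first uniform squared rates of order $o(\log n/n)$ for these networks.

## 3 Bayesian Feed-forward Neural Networks

### 3.1 Feed-forward Neural Networks

The data $\mathcal D$ consist of $n$ independent copies of $(X,Y)$, where $X$ has an arbitrary law $\nu$ on $[-1,1]^P$. Given $X=x$, the response is either $N(\mu^*(x),1)$ or Bernoulli with log-odds $\mu^*(x)$. As in LLZ, the normal variance is known; we scale it to one. Write $p_f$ for the joint density under the regression function $f$, and put $p^*=p_{\mu^*}$. Let $h(p,p')^2=\int(\sqrt p-\sqrt{p'})^2$, and let $\|\cdot\|_\nu$ be the $L^2(\nu)$ norm.

A *structure* $\gamma$ is a directed acyclic graph on a bias unit $x_0\equiv1$, the inputs, some hidden units and one output unit. A hidden unit applies tanh to a weighted sum of its predecessors. The output is a weighted sum, denoted by $f_\beta(x)$. Shortcut connections are allowed. We write

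- $s\ge1$ for the number of connections;
- $L\ge1$ for a bound on the number of hidden units along any path;
- $S(\gamma)$ for the set of connected inputs, and $d=|S(\gamma)|$.

The networks of LLZ have $L=1$. Let $\|\beta\|$ be the largest sum of absolute weights entering a single unit. Thus $\|\beta\|\le\sum_j|\beta_j|$ and $|f_\beta|\le\|\beta\|$. For $m=(\gamma,k)$, let $\mathcal F_m$ be the set of networks with structure $\gamma$ and $\|\beta\|\le k$.

Finally, put $T(z)=z/2$ in the normal model and $T(z)=\arctan(e^{z/2})$ in the logistic model. Constants $c,C$ are positive and absolute unless stated otherwise, and subscripts indicate dependence. Their values may change between occurrences.

### 3.2 Posterior Consistency

Define $D_m=D_n(\gamma,k)$ as the smallest $D\ge1$ with the following property. For all $N\le2n$, all $x_1,\dots,x_N\in[-1,1]^P$ and all $1\le\delta\le r$, every $\delta$-separated subset $Z$ of

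$$\{(Tf(x_1),\dots,Tf(x_N)):f\in\mathcal F_m\}$$

with Euclidean diameter at most $r$ satisfies

$$|Z|\le(er/\delta)^D. \tag{2}$$

Let $\Gamma$ be any finite set of structures, with positive weights satisfying $\sum_\gamma\pi(\gamma)\le1$. For $\gamma\in\Gamma$ and $k\in\{1,\dots,n\}$, set

$$\operatorname{pen}(m)=\log\frac1{\pi(\gamma)}+kD_m,\qquad \rho(f,g)^2=\sum_{i=1}^n\{Tf(X_i)-Tg(X_i)\}^2 .$$

Run through a fixed enumeration of the networks in $\mathcal F_m$ with rational weights. Keep each one whose $\rho$-distance from all those already kept is at least $\sqrt{D_m}$. This produces a finite set $\mathcal N_m$, and every member of $\mathcal F_m$ is within $\sqrt{D_m}$ of it. The prior is

$$\Pi\{(m,f)\}\propto e^{-12\operatorname{pen}(m)},\qquad f\in\mathcal N_m. \tag{3}$$

Like Zellner's $g$-prior, it depends on the covariates but not on the responses.

**Theorem 1.** *Let $R\ge1$ be an integer and $n\ge\max(R,16)$.*

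*(a) There is a finite number $A(s,R)$, depending only on $s$ and $R$, such that every structure satisfies*

$$D_n(\gamma,R)\le\min\{A(s,R),\ C_R\,sL\log(L+\log n)\}.$$

*(b) Suppose $|\mu^*|\le R$, and put*

$$\varepsilon_n^2=\inf_{\gamma\in\Gamma,\ \|\beta\|\le R}\left\{\|\mu^*-f_\beta\|_\nu^2+\frac{\log(1/\pi(\gamma))+D_n(\gamma,R)}n\right\}.$$

*There is an absolute constant $c_1>0$ such that, for every $\epsilon\ge C_R\varepsilon_n$,*

$$E^*\,\Pi[h(p_f,p^*)>\epsilon\mid\mathcal D]\le e^{-c_1n\epsilon^2},$$

$$P^*\left\{\Pi[h(p_f,p^*)>\epsilon\mid\mathcal D]\ge e^{-c_1n\epsilon^2/2}\right\}\le e^{-c_1n\epsilon^2/2}.$$

**Remarks.**

1. The prior uses neither $R$ nor the size of the true network. The constants do not depend on $\nu$ or $P$. The truth may have redundant, nearly equal or nearly vanishing units.
2. Priors on finite nets are classical (Ghosal, Ghosh and van der Vaart, 2000). We do not divide (3) by $|\mathcal N_m|$, since that would reintroduce $\log n$ in comparisons between structures. Gao, van der Vaart and Zhou (2020) cancel a normalizing factor for a similar purpose in linear models. The main new ingredient here is part (a).

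**Corollary 1.** *The following rates hold.*

*(i) Let $\Gamma=\{\gamma\}$ and $\pi(\gamma)=1$. For all $M\ge M_0(s,R)$,*

$$\sup_\nu\ \sup_{\|\beta^*\|\le R}E^*\,\Pi[h(p_f,p^*)>M/\sqrt n\mid\mathcal D]\le e^{-c_1M^2},\qquad \mu^*=f_{\beta^*}.$$

*(ii) Let $\Gamma$ consist of the nonempty subnetworks of a one-hidden-layer network with $K_n$ connections, and let $\pi(\gamma)=2^{-s}\binom{K_n}s^{-1}$. If $\mu^*=f_{\beta^*}$ with $\sum_j|\beta_j^*|\le R$, then*

$$\varepsilon_n^2\le C_R\min_{1\le r\le K_n}\left\{\Delta(r)^2+\frac{r\log(eK_n/r)+\min\{A(r,R),\,r\log\log n\}}n\right\}.$$

*In particular, $\varepsilon_n\prec\epsilon_n$ for every rate $\epsilon_n$ allowed by Theorem 1 of LLZ.*

*(iii) Let $\Gamma$ consist of all structures with $s\le n$ whose hidden units have labels in $\{1,\dots,s\}$, and let*

$$\pi(\gamma)=P^{-d}(4s+4)^{-2s}. \tag{4}$$

*If $\mu^*$ is such a network with $\|\beta^*\|\le R$, then*

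$$n\varepsilon_n^2\le d\log P+2s\log(4s+4)+D_n(\gamma,R).$$

### 3.3 Consistency of Variable Selection

LLZ obtain selection consistency from an identifiability condition imposed on the posterior distribution of structures. We need only that each relevant variable carries some signal of its own. Put

$$\eta_j^2=E\operatorname{Var}\{\mu^*(X)\mid X_i,\ i\ne j\},$$

where the subscripts denote coordinates of $X$.

**Theorem 2.** *In the setting of Corollary 1(iii), let $\gamma^*$ be a true structure with $s$ connections and $d\ge1$ inputs, and let $S^*=S(\gamma^*)$. If*

$$\log P\ge C_R\{s\log(4s+4)+D_n(\gamma^*,R)\},\qquad n\min_{j\in S^*}\eta_j^2\ge C_R\,d\log P,$$

*then $E^*\Pi[S(\gamma)\ne S^*\mid\mathcal D]\le3/P$.*

By Markov's inequality, the variables with marginal inclusion probability above $1/2$ are then exactly $S^*$, with probability at least $1-6/P$. For fixed $s$, the dimension $P$ may diverge arbitrarily slowly, and signals of order $\sqrt{\log P/n}$ suffice.

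### 3.4 Optimality of the Rates

The minimax risk below is $\inf_{\hat p}\sup_fE_f\,h(\hat p,p_f)^2$.

**Theorem 3.** *The following hold in both the normal and the logistic model. In (i) and (ii), $\nu$ is uniform on the cube and $\|\beta\|\le1$.*

*(i) If $P\ge\max(s^2,C)$ and $s^2\log P\le n$, the minimax risk over one-hidden-layer networks with at most $s$ connections is at least $cs\log P/n$.*

*(ii) If $C\le s\le\min(P,n^{1/3})$, there is a single structure with two hidden layers and at most $s$ connections whose minimax risk is at least*

$$c\,\frac{s\log\min(s,\log n)}n .$$

*(iii) Fix a full one-hidden-layer network with $P\ge2$, and let $\nu$ be uniform on $\{-1,1\}^P$. Let $\Pi_0$ be a prior on its subnetworks, not depending on $n$, with nondegenerate Gaussian slabs and positive probability on the single shortcut from $x_1$. Then there are $c'>0$ and truths $\mu_n^*$, each with two connections and $\|\beta^*\|\le1$, such that*

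$$E^*\,\Pi_0\big[h(p_f,p^*)\le c'\sqrt{\log n/n}\mid\mathcal D\big]\to0 .$$

Integrating the tail bound in Theorem 1 shows that a posterior draw has risk at most $C_R\varepsilon_n^2$. Hence, in the range of (i), the posterior attains the minimax order $s\log P/n$ whenever $s$ is fixed or $P\ge\log n$. By (ii), when $\log n\le s\le\min(P,n^{1/3})$, the largest minimax risk among two-hidden-layer structures with at most $s$ connections is of exact order

$$\frac{s\log\log n}{n}.$$

Part (iii) applies to the prior of LLZ with fixed hyperparameters. It is related to the conflict between consistent selection and minimax estimation described by Yang (2005).

## 4 Discussion

For bounded tanh networks, the factor $\log n$ in the contraction rate can be avoided, even near singularities. The gain from removing it is largest when searching for the structure costs less than $s\log n$. Bounded weights are used throughout the proof. Without them, the likelihood ratio statistic can grow like $\log n$ (Fukumizu, 2003).

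Three questions remain. First, the proof gives no explicit value for $A(s,R)$, although Theorem 3(ii) shows that $A(s,1)\ge cs\log s$. Second, our lower bound of order $\log\log n$ uses two hidden layers. We do not know whether this factor is needed for one hidden layer of growing size. Third, the prior (3) is a theoretical construction, and we give no efficient algorithm for sampling from its posterior.

## Supplementary Material

### S.1 A Domination Inequality for Analytic Families

Call a function $F$ *dominated* on $\Theta\times\mathcal X$ if there is a constant $B$ with the following property. For every finite family $(\theta_i,\lambda_i)\in\Theta\times[0,\infty)$, $i\in I$, there is $J\subset I$ with $|J|\le B$ and

$$\max_{i\in I}\lambda_i|F(\theta_i,x)|\le B\max_{j\in J}\lambda_j|F(\theta_j,x)|\qquad\text{for all }x\in\mathcal X .$$

**Lemma 1.** *Let $\Theta\subset\mathbb C^p$ and $\mathcal X\subset\mathbb C^d$ be compact. Every function holomorphic near $\Theta\times\mathcal X$ is dominated there.*

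Step 1 of the proof adapts a device of Denef and van den Dries (1988). Step 2 uses the determinant argument behind barycentric spanners (Awerbuch and Kleinberg, 2008).

*Proof.* We use two elementary facts.

- If a product set is covered by finitely many product sets on which $F$ is dominated, then $F$ is dominated on it. Apply the definition on each piece to the $\theta_i$ belonging to that piece, and unite the resulting sets $J$.
- If $|F(\theta,x)|$ is within constant factors of $\lambda(\theta)|G(\phi(\theta),x)|$, where $\lambda\ge0$ and $G$ is dominated, then $F$ is dominated.

We argue by induction on $d$, for all $p$ at once. For $d=0$, take a maximizing index. For $d\ge1$, compactness reduces the claim to some product neighbourhood of a given point, which we take to be $(0,0)$.

*Step 1: reduction to $F(0,\cdot)\not\equiv0$.* Expand $F=\sum_\alpha a_\alpha(\theta)x^\alpha$. Rings of convergent power series are Noetherian, so finitely many coefficients $a_\alpha$, $\alpha\in\mathcal A$, generate the ideal of all of them. Let $\mathfrak a$ be the ideal they generate in the ring of convergent series in $(\theta,x)$, and let $\mathfrak m$ be the maximal ideal of that ring.

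The series $F'=F-\sum_{\alpha\in\mathcal A}a_\alpha x^\alpha$ lies in $\mathfrak a+\mathfrak m^l$ for every $l$. By Krull's intersection theorem it lies in $\mathfrak a$, say $F'=\sum_{\mathcal A}a_\alpha G_\alpha$. Deleting from each $G_\alpha$ its terms in $x^{\alpha'}$, $\alpha'\in\mathcal A$, preserves this identity, because $F'$ has no such terms. After this deletion, put

$$G(\theta,v,x)=\sum_{\alpha\in\mathcal A}v_\alpha\{x^\alpha+G_\alpha(\theta,x)\}.$$

For each unit vector $v\in\mathbb C^{\mathcal A}$, the function $G(0,v,\cdot)$ is not identically zero, since its coefficient of $x^\alpha$ is $v_\alpha$. With $a=(a_\alpha)_{\mathcal A}$, we have

$$F(\theta,x)=|a(\theta)|\,G\big(\theta,a(\theta)/|a(\theta)|,x\big),$$

where any unit vector may be used if $a(\theta)=0$. The unit sphere is compact, so it suffices to prove that $G$ is dominated near each point $((0,v),0)$. We may therefore assume $F(0,\cdot)\not\equiv0$.

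*Step 2: elimination of one variable.* After a linear change of $x$, write $x=(x',y)$ with $F(0,0,y)\not\equiv0$. By the Weierstrass preparation theorem, on a small closed polydisc $F$ is a nonvanishing holomorphic function times

$$W(\theta,x',y)=\sum_{l=0}^qb_l(\theta,x')y^l ,$$

with holomorphic coefficient vector $b=(b_0,\dots,b_q)$. It suffices to show that $W$ is dominated.

For each nonempty $K\subset\{0,\dots,q\}$, with $r=|K|$, consider the minor

$$M_K(\theta^1,\dots,\theta^r,x')=\det\big(b_l(\theta^a,x')\big)_{l\in K,\,a\le r}.$$

By the induction hypothesis, these finitely many functions are dominated with a common constant $B$. Given $(\theta_i,\lambda_i)_{i\in I}$, apply this to all $r$-tuples of indices, with weights $\lambda_{i_1}\cdots\lambda_{i_r}$. At most $B$ tuples are selected for each $K$. Let $J$ contain every index in a selected tuple, so that $|J|\le2^{q+1}(q+1)B$.

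Fix $x'$, put $u_i=\lambda_ib(\theta_i,x')$, and let $r$ be the dimension of their span. If $r=0$, there is nothing to prove. Otherwise choose $K$ of size $r$ such that projection onto the coordinates $K$ is injective on the span. Some selected tuple $(j_1,\dots,j_r)$ has a weighted minor of modulus at least $1/B$ times the largest one, which is nonzero. By Cramer's rule, every $u_i$ equals $\sum_at_au_{j_a}$ with $|t_a|\le B$. Pairing with $(1,y,\dots,y^q)$ gives

$$\lambda_i|W(\theta_i,x',y)|\le(q+1)B\max_{j\in J}\lambda_j|W(\theta_j,x',y)|.$$

The set $J$ does not depend on $(x',y)$. ∎

### S.2 Packing Numbers of Polynomial Images

We use the theorem of Warren (1968): $J\ge s$ real polynomials of degree at most $q$ in $s$ variables realize at most $(4eqJ/s)^s$ sign vectors in $\{-1,1\}^J$. The random separation argument below is modelled on Dudley (1978).

**Lemma 2.** *Let $G:\mathbb R^s\to\mathbb R^N$ be polynomial of degree at most $q\ge1$, and let $0<\delta\le r$. A $\delta$-separated subset of $G(\mathbb R^s)$ of diameter at most $r$ has at most $(Cqr/\delta)^{2s}$ points.*

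*Proof.* Let the subset have $M\ge2$ points, and translate one of them to the origin. For two of its points $z,z'$, the vectors $(z,r)$ and $(z',r)$ have length at most $\sqrt2r$ and span a parallelogram of area at least $r\delta$. Their angle is therefore at least $\delta/(2r)$. If $(\xi,\xi_0)$ is standard Gaussian, the affine function $\langle\xi,\cdot\rangle+r\xi_0$ has opposite signs at $z$ and $z'$ with probability at least $\delta/(2\pi r)$.

Take $J=s+\lceil4\pi(r/\delta)\log M\rceil$ independent such functions. By a union bound, with positive probability they give all $M$ points distinct sign vectors with no zero entry. Composing them with $G$ and applying Warren's theorem shows that $y=M^{1/s}$ satisfies

$$y\le4eq\{2+4\pi(r/\delta)\log y\}\le Cq(r/\delta)\sqrt y .$$

This is the claim. ∎

### S.3 Proof of Theorem 1(a)

On $[-R,R]$ we have

$$e^{-R/2}/4\le T'\le1/2. \tag{5}$$

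A set $Z$ as in (2) therefore comes from networks $f_1,\dots,f_M$ whose value vectors at $x_1,\dots,x_N$ are $2\delta$-separated and have diameter at most $r'=4e^{R/2}r$.

*The bound $A(s,R)$.* The function $F((\beta,\beta'),x)=f_\beta(x)-f_{\beta'}(x)$ is real analytic. It thus extends holomorphically near the compact set of admissible weights and connected inputs. By Lemma 1, the envelope $U=\max_i|f_i-f_1|$ satisfies

$$\sum_{l=1}^NU(x_l)^2\le B^2\sum_{j\in J}\sum_{l=1}^N(f_j-f_1)(x_l)^2\le B^3r'^2 ,$$

where $B$ depends only on $\gamma$ and $R$. This is a total sensitivity bound of the kind studied by Langberg and Schulman (2010).

Tanh networks with a given structure form a VC-subgraph class, of some finite index $V$ (Karpinski and Macintyre, 1997). Subtracting $f_1$ does not change the index. For any probability measure $Q$ and $0<u<1$, a class of index at most $V$ with envelope $U$ can be covered by $C_Vu^{-2V}$ balls of radius $u\|U\|_{L^2(Q)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Taking $Q$ to be the empirical measure gives $M\le C_{\gamma,R}(r/\delta)^{2V}$.

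Thus (2) holds with an exponent independent of $n$. Up to relabelling and isolated units, only finitely many structures have $s$ connections, which yields $A(s,R)$.

*The explicit bound.* Put

$$\zeta=\min\{1-\tanh R,\ (2\sqrt{2n}\,LR^L)^{-1}\}.$$

Since tanh is analytic near $[-R,R]$, Bernstein's approximation theorem gives a polynomial of degree $q_0\le C_R(L+\log n)$ within $\zeta$ of it on that interval. This polynomial is bounded by 1 there.

Substitute it for tanh in the network. By induction over the layers, all weighted sums stay in $[-R,R]$, and the errors of the hidden units obey $e_l\le\zeta+Re_{l-1}$ with $e_0=0$. The output changes by at most $LR^L\zeta$, so each value vector moves by at most $1/2$.

The new vectors are $\delta$-separated and have diameter at most $r'+1$. They lie in the image of a polynomial map of $\beta$ of degree at most $1+(2q_0)^L$. Lemma 2 gives

$$M\le\{C_R(2q_0)^Lr/\delta\}^{2s},$$

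and hence (2) with $D=C_RsL\log(L+\log n)$. ∎

### S.4 Proof of Theorem 1(b)

Let $g_z$ be the response density with parameter $z$, and put $u=Tz-Tz'$. The affinity $\int\sqrt{g_zg_{z'}}$ equals $e^{-u^2/2}$ in the normal model and $\cos u$ in the logistic model. In both models the log-partition function has second derivative at most 1. Consequently,

$$\int\sqrt{g_zg_{z'}}\le e^{-u^2/2},\qquad h(g_z,g_{z'})^2\le2\min(1,u^2),\qquad \int\frac{g_z^2}{g_{z'}}\le e^{(z-z')^2}. \tag{6}$$

Note also that $\sum_me^{-\operatorname{pen}(m)}\le1$. In Steps 1 and 2, the data are generated by a network $f_0\in\mathcal F_{m_0}$, where $m_0=(\gamma,R)$.

*Step 1: contraction on the observed covariates.* Condition on the covariates. By (2), at most $(2ej)^{D_m}$ members of $\mathcal N_m$ lie within $j\sqrt{D_m}$ of $f_0$. Since $D_m\ge1$,

$$\sum_{f\in\mathcal N_m}e^{-\rho(f,f_0)^2/8}\le\Big(\sum_{j\ge1}2ej\,e^{-(j-1)^2/8}\Big)^{D_m}\le e^{4D_m}. \tag{7}$$

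Let $\ell(f)$ be the likelihood ratio of $f$ to $f_0$. Choose $f^\circ\in\mathcal N_{m_0}$ with $\rho(f^\circ,f_0)^2\le D_{m_0}$. By (5) and (6),

$$E\,\ell(f^\circ)^{-1}\le e^{C_RD_{m_0}},\qquad E\sqrt{\ell(f)}\le e^{-\rho(f,f_0)^2/2}.$$

We now use the square-root argument of Walker (2004). On the event $\ell(f^\circ)\ge e^{-2u}$, bound the posterior denominator below by the term of $f^\circ$. Then bound the posterior probability by its square root, and the square root of a sum by the sum of square roots. For any set $\mathcal B$ of atoms determined by the covariates, and any $u>0$, this gives

$$E\,\Pi(\mathcal B\mid\mathcal D)\le e^{C_RD_{m_0}-2u}+e^{6\operatorname{pen}(m_0)+u}\sum_{(m,f)\in\mathcal B}e^{-6\operatorname{pen}(m)-\rho(f,f_0)^2/2}. \tag{8}$$

For $\mathcal B_t=\{(m,f):\operatorname{pen}(m)+\rho(f,f_0)^2>t\}$, inequality (7) bounds the last sum by $e^{-t/4}$. Taking $u=t/8$ yields

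$$E\,\Pi(\mathcal B_t\mid\mathcal D)\le2e^{C_R\operatorname{pen}(m_0)-t/8}. \tag{9}$$

*Step 2: passage to the Hellinger distance.* Put $\varphi_f=\min(1,|Tf-Tf_0|)$ and let $t\ge1$. Let $\mathcal E$ be the event that, for some $m$ with $\operatorname{pen}(m)\le t$ and some $f\in\mathcal F_m$ with rational weights,

$$\sum_i\varphi_f(X_i)^2\le t\quad\text{and}\quad n\|\varphi_f\|_\nu^2>200t .$$

We claim that $P(\mathcal E)\le e^{-t}$. Introduce an independent sample $X_1',\dots,X_n'$. By Chebyshev's inequality, $P(\mathcal E)$ is at most twice the probability that some such $m$ and $f$ satisfy

$$\sum_i\varphi_f(X_i)^2\le t\quad\text{and}\quad\sum_i\varphi_f(X_i')^2\ge100t .$$

Condition on the $2n$ points, and swap each pair $(X_i,X_i')$ independently with probability $1/2$.

Fix $m=(\gamma',k)$ and $r=10\cdot2^j\sqrt t$, with $j\ge0$. Consider the networks for which the vector of the $2n$ values of $\varphi_f$ has norm in $[r,2r]$. Any $f,g\in\mathcal F_m$ satisfy $|Tf-Tg|\le k(\varphi_f+\varphi_g)$. This follows from the triangle inequality if both $\varphi$ values are below 1, and from $|Tf-Tg|\le k$ otherwise. The vectors of $Tf$ under consideration thus have diameter at most $4kr$. By (2), they have an $r/10$-net, chosen among themselves, of size at most $(40ek)^{D_m}\le e^{5\operatorname{pen}(m)}$.

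If one of these networks has $\sum_i\varphi_f(X_i)^2\le t$, then some net point has a $\varphi$-vector $z=(z^{(1)},z^{(2)})$ with $|z|\ge r$ and $|z^{(1)}|\le r/5$. It follows that $|z^{(2)}|^2-|z^{(1)}|^2\ge|z|^2/2$. Under the swaps, the left side is a Rademacher sum whose squared coefficients total at most $|z|^2$, because the entries of $z$ lie in $[0,1]$. By Hoeffding's inequality, this event has probability at most $e^{-r^2/8}$ for each net point. Therefore

$$P(\mathcal E)\le2\sum_{m:\operatorname{pen}(m)\le t}e^{5\operatorname{pen}(m)}\sum_{j\ge0}e^{-12.5\cdot4^jt}\le4e^{6t-12.5t}\le e^{-t}.$$

Outside $\mathcal E$, every atom not in $\mathcal B_t$ has $h(p_f,p_{f_0})^2\le400t/n$, by (6). With $t=n\epsilon^2/400$, inequality (9) gives

$$E_{f_0}\Pi[h(p_f,p_{f_0})>\epsilon\mid\mathcal D]\le3e^{C_R\operatorname{pen}(m_0)-n\epsilon^2/3200}. \tag{10}$$

This bound is trivial when $t<1$.

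*Step 3: a general truth.* Choose $\gamma$ and $f_0=f_\beta$ attaining the infimum in $\varepsilon_n^2$ up to a factor 2. Since $|\mu^*-f_0|\le2R$, (6) gives

$$\int (p^*)^2/p_{f_0}\le1+e^{4R^2}\|\mu^*-f_0\|_\nu^2 .$$

By the Cauchy–Schwarz inequality, every statistic $W$ with values in $[0,1]$ satisfies $E^*W\le e^{C_Rn\varepsilon_n^2}(E_{f_0}W)^{1/2}$. Also $h(p^*,p_{f_0})\le\varepsilon_n\le\epsilon/2$ and $\operatorname{pen}(m_0)\le2Rn\varepsilon_n^2$. Applying (10) at $\epsilon/2$ gives

$$E^*\Pi[h(p_f,p^*)>\epsilon\mid\mathcal D]\le2e^{C_Rn\varepsilon_n^2-n\epsilon^2/25600}.$$

Because $n\varepsilon_n^2\ge1$, the first assertion follows with $c_1=1/51200$. The second follows from Markov's inequality. ∎

### S.5 Proofs of Corollary 1 and Theorem 2

*Corollary 1.* Part (i) is immediate.

For (ii), deleting all but the $r$ largest weights changes the output by at most $R\Delta(r)$, and $\log(1/\pi(\gamma))\le r\log(2eK_n/r)$. This gives the displayed bound. Under (1), its first two terms at $r=r_n$ are $o(\epsilon_n^2)$. Moreover $n\epsilon_n^2/r_n\to\infty$, so

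$$r_n\log n\le r_n\log(1/\epsilon_n^2)+r_n\log K_n+r_n\log(n\epsilon_n^2/r_n)=o(n\epsilon_n^2).$$

For (iii), at most $(2s+2)^{2s}$ structures have $s$ connections and a given input set. The weights (4) therefore sum to at most $(1+1/P)^P\sum_{s\ge1}4^{-s}<1$, and Theorem 1 applies. ∎

*Theorem 2.* Suppose that $f$ does not depend on some $x_j$ with $j\in S^*$. Clipping $f$ to $[-R,R]$ does not increase its Hellinger distance from the truth. By (5) and the affinity formulas, $h(p_f,p^*)\ge c_R\eta_j$. Theorem 1 and the two assumptions bound the expected posterior mass of all such atoms by $1/P$.

It remains to treat $\mathcal B=\{S(\gamma)\supsetneq S^*\}$. By (4) and (7), the sum in (8) is at most

$$\sum_{S\supsetneq S^*}P^{-6|S|}\le2P^{-6d-5}.$$

Take $m_0=(\gamma^*,R)$ and $u=\log P$, and write $\Lambda=s\log(4s+4)+D_{m_0}$. Then (8) is at most $e^{C_R\Lambda}(P^{-2}+2P^{-4})$. This is at most $2/P$ when the constant in the first assumption is large enough. ∎

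### S.6 Proof of Theorem 3

Parts (i) and (ii) use the same construction. Suppose that each of $B$ disjoint blocks of inputs carries $M\ge256$ mean-zero functions, with $L^2(\nu)$ norms at most 2 and mutual distances at least $1/2$. Choose one function from each block, add them, and multiply the sum by $a=\{\log M/(128n)\}^{1/2}$.

A greedy selection gives at least $M^B/(2^BM^{B/2})\ge M^{B/4}$ choices that differ pairwise in at least $B/2$ blocks. Different blocks are orthogonal, so the squared distances lie between $a^2B/8$ and $16a^2B$. The Kullback–Leibler divergences between the laws of the samples are at most $8na^2B=B\log M/16$. If all the sums are bounded by 1, their Hellinger and $L^2$ distances are comparable. Fano's inequality then bounds the minimax risk below by

$$cB\log M/n. \tag{11}$$

**Part (i).** Take $B=s$ blocks of $M=\lfloor P/s\rfloor$ inputs, with the coordinate functions. Each sum is a network of $s$ shortcuts with $\|\beta\|=sa\le1$. Apply (11).

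**Part (ii).** Let $q=2l-1$ be the largest odd integer not exceeding $\min\{s/3,(\log n)^{1/5}\}$. We may assume that $q$ is large. Let $Q(u)=\sum_{i\le l}Q_iu^{2i-1}$ be the signed Chebyshev polynomial with $Q(\sin\phi)=\sin(q\phi)$. Its coefficients satisfy $|Q_i|\le3^q$.

We first approximate $Q$ by tanh units with small incoming weights, following the idea of Mhaskar (1996). Write $\tanh z=\sum_{i\ge1}\tau_iz^{2i-1}$, where

$$|\tau_i|=2(2/\pi)^{2i}\sum_{j\text{ odd}}j^{-2i}\in[3^{-i},1].$$

For $0<b\le1/(2l)$, solve

$$\sum_{j=1}^la_jj^{2i-1}=\frac{Q_i}{\tau_ib^{2i-1}},\qquad i=1,\dots,l.$$

The matrix is a nonsingular integer matrix of Vandermonde type, so Cramer's rule gives $\sum_j|a_j|\le e^{Cq^3}b^{-q}$. For $|u|\le1$, the function $\psi(u)=\sum_ja_j\tanh(bju)$ satisfies

$$|\psi(u)-Q(u)|\le2(bl)^{q+2}\sum_j|a_j|\le e^{Cq^3}b^2 .$$

Taking $b=e^{-C'q^3}$ with $C'$ large makes this at most $1/20$, with $\sum_j|a_j|\le e^{Cq^4}$.

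A volume comparison gives a 5-separated set $\Omega\subset[1/2,1]^q$ with at least $(c\sqrt q)^q$ points. Discarding points if necessary, we have $\tfrac14q\log q\le\log|\Omega|\le q\log q$. On a block of $q$ inputs, define

$$G_\omega(x)=\psi\{\tanh(\omega\cdot x/q)\},\qquad\omega\in\Omega .$$

These functions are odd, hence of mean zero, and are bounded by 2. They share a structure with two hidden layers and $2q+1$ connections.

Since $|\arcsin\tanh z-z|\le|z|^3/6$ and $E|\omega\cdot X|^6\le Cq^3$,

$$\|G_\omega-\sin(\omega\cdot x)\|_\nu\le1/20+Cq^{-1/2}\le1/10 .$$

The characteristic function $\chi(v)=\prod_i\sin(v_i)/v_i$ lies in $(0,e^{-|v|^2/6}]$ when all $|v_i|\le2$. For distinct $\omega,\omega'\in\Omega$, it follows that

$$\|\sin(\omega\cdot x)-\sin(\omega'\cdot x)\|_\nu^2=1-\tfrac12\chi(2\omega)-\tfrac12\chi(2\omega')-\chi(\omega-\omega')+\chi(\omega+\omega')\ge0.9 .$$

The functions $G_\omega$ are therefore $1/2$-separated.

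Use $B=\lfloor s/(3q)\rfloor$ blocks. The resulting structure has at most $s$ connections, and the absolute weights entering each hidden unit sum to at most 1. At the output they sum to at most $aBe^{Cq^4}\le n^{-1/6+o(1)}\le1$. Now (11) gives the lower bound $cs\log q/n$, as required.

**Part (iii).** We use a prior-mass comparison of the type in Castillo (2008). Constants in this part may depend on the fixed network and prior. Let $\theta=\tfrac1{10}\sqrt{\log n/n}$, and consider

$$\mu_v=vx_1+\theta x_2,\qquad v\in\theta\mathbb Z\cap[1/4,1/2].$$

Let $U_v$ be the Hellinger ball of radius $c'\theta$ about $p_{\mu_v}$. The design is finite, so for small $c'$ every $f\in U_v$ satisfies $|f-\mu_v|\le\theta/3$ on its support. The sets $U_v$ are thus disjoint and contained in

$$U=\Big\{f:0<\int x_2f\,d\nu\le2\theta\Big\}.$$

We claim that $\Pi_0(U)\le C\sqrt\theta$. We have $\int x_2f\,d\nu=v_2+\sum_ja_j\xi_j$, where $v_2$ is the shortcut weight, $a_j$ is the output weight of hidden unit $j$, and $\xi_j=\int x_2\tanh(w_j\cdot x)\,d\nu$. Here $w_j$ includes the bias. The mean value theorem gives $|\xi_j|\ge|w_{j2}|e^{-2\|w_j\|_1}$. There are three cases.

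- A structure with no path from $x_2$ to the output gives $U$ probability zero.
- If the shortcut from $x_2$ is present, the probability is at most $C\theta$.
- If there is a path through unit $j$, condition on all weights except $a_j$. The probability is at most $E\min(1,C\theta/|\xi_j|)\le C\sqrt\theta\,E|\xi_j|^{-1/2}\le C\sqrt\theta$.

This proves the claim. Hence some $v=v_n$ has $\Pi_0(U_v)\le C\theta^{3/2}$, and we take $\mu_n^*=\mu_{v_n}$.

The set $V=\{v'x_1:|v'-v|\le\theta\}$ has prior mass at least $c\theta$. Let $\bar\ell$ be the prior average over $V$ of the likelihood ratio to the truth. By Jensen's inequality and (6), $E^*\bar\ell^{-1}\le e^{4n\theta^2}=n^{0.04}$. Splitting on the event $\bar\ell<\theta^{1/4}$ gives

$$E^*\Pi_0(U_v\mid\mathcal D)\le\theta^{1/4}n^{0.04}+\frac{C\theta^{3/2}}{\theta^{5/4}}\to0 .\qquad∎$$
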